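\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\abst}{\varnothing}
\newcommand{\err}{\mathrm{err}_{bal}}
\newcommand{\herr}{\widehat{\mathrm{err}}_{bal}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\VC}{VC}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Coverage/Precision Bound\\ for Weak Supervision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lang, Vijayaraghavan, and Sontag bound the excess balanced error of a weakly
supervised classifier in terms of the coverage and precision of its weak labels.
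Their proof combines the Chernoff and Hoeffding inequalities with a
symmetrization argument. We show that none of these is needed. Multiplying out a
single product bounds its expected supremum by the growth function, and the
theorem then follows from AM--GM, Markov's inequality, and the binomial theorem.
The proof takes little more than a page and gives the full result with smaller
constants. The only result it quotes is the Sauer--Shelah lemma.
\end{abstract}

\section{Introduction}

In weak supervision, training labels come from rules that may be wrong and may
abstain. Rules that abstain more often can be more precise, but they leave fewer
examples to learn from. Lang, Vijayaraghavan, and Sontag
\cite[Theorem 1]{lang} quantified this tradeoff when the rules and the classifier
see conditionally independent views of the data.

Most of their proof is spent on uniform convergence of the empirical
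\emph{balanced} error, which has random class counts in its denominators. For a
fixed classifier, they balance a Chernoff bound on the counts against a
Hoeffding bound on the error rates. They then prove a symmetrization lemma for
the balanced error and take a union bound over a doubled sample. One can shorten
this on paper by conditioning on the weak labels and citing the
Vapnik--Chervonenkis (VC) inequality, but the concentration and symmetrization
arguments then sit inside the citation.

We give a proof that removes those arguments. For i.i.d.\ points
$Z_1,\ldots,Z_k$, a class $\cH$ of binary functions with growth function
$\cS_\cH$, and $0<\lambda<1$, we show that
\[
\E\sup_{h\in\cH}\prod_{i=1}^k\bigl(1+\lambda(h(Z_i)-\E h(Z_i))\bigr)\le\cS_\cH(k).
\]
The proof consists of multiplying out the product. The resulting tail bound is
valid for \emph{every} $k$ and has a geometric decay factor, so it can be
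averaged directly over a random class count.

\section{Background}
\label{sec:background}

Let $(X,Y)$ be an example with true label $Y\in\{0,1\}$, and let $\psi_0(X)$ and
$\psi_1(X)$ be two \emph{views} of $X$. A fixed \emph{label model} maps
$\psi_0(X)$ to a weak label $\hat Y\in\{0,1,\abst\}$, where $\abst$ means that it
abstains. The \emph{end model} is chosen from a nonempty class $\cF$ of
$\{0,1\}$-valued functions of $Z=\psi_1(X)$. The learner receives $n$ i.i.d.\
copies $(Z_i,\hat Y_i)$ of $(Z,\hat Y)$, abstentions included.

For $y\in\{0,1\}$, let $P_y$ be the law of $Z$ given $Y=y$, and let $Q_y$ be its
law given $\hat Y=y$. Let $\hat Q_y$ be the empirical distribution of the $N_y$
points $Z_i$ with $\hat Y_i=y$. Writing $Qf=\int f\,dQ$, the true, weak, and
empirical \emph{balanced errors} are
\begin{equation}
\label{eqn:errors}
\begin{gathered}
\err(f,Y)=\tfrac12(1+P_0f-P_1f),\qquad
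\err(f,\hat Y)=\tfrac12(1+Q_0f-Q_1f),\\
\herr(f)=\tfrac12(1+\hat Q_0f-\hat Q_1f).
\end{gathered}
\end{equation}

For a nonempty class $\cH$ of $\{0,1\}$-valued functions and
$\bz=(z_1,\ldots,z_k)$, write $h(\bz)=(h(z_1),\ldots,h(z_k))$ and
$\cH(\bz)=\{h(\bz):h\in\cH\}$. The \emph{growth function}
$\cS_\cH(k)=\max_{\bz}|\cH(\bz)|$ is nondecreasing, with $\cS_\cH(0)=1$. The
Sauer--Shelah lemma \cite{sauer,shelah} states that if $\VC(\cH)=d<\infty$, then
for all $k\ge0$,
\begin{equation}
\label{eqn:sauer}
\cS_\cH(k)\le\sum_{j=0}^{d}\binom kj\le(k+1)^d.
\end{equation}
As usual, suprema, events, and minimizers defined from a function class are
assumed measurable. Logarithms are natural.

\paragraph{Related Work.}
The theorem we prove is due to Lang et al.\ \cite{lang}, and we keep two
ingredients of their proof. The first is the affine relation between clean and
noisy balanced error, from Scott et al.\ \cite{scott} and Menon et al.\
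\cite{menon}; treating a conditionally independent view as a source of label
noise goes back to Blum and Mitchell \cite{blum}. The second is conditioning on
which examples fall in each class, which Lang et al.\ take from Woodworth et al.\
\cite{woodworth}. Averaging over a binomial count with its generating function
is also a standard device.

There are other routes to uniform convergence of the balanced error. Scott and
Zhang \cite{scottzhang} give Rademacher bounds for fixed class sizes. Aghbalou et
al.\ \cite{aghbalou} treat random class sizes using consequences of Talagrand's
inequality. Balsubramani et al.\ \cite{balsubramani} prove uniform convergence of
conditional probabilities over VC classes.

The VC inequality \cite{vc} itself has several proofs. Catoni \cite{catoni}
avoids the symmetrization lemma but keeps a shadow sample. Csik\'os and Mustafa
\cite{csikos} present a folklore argument for finite set systems that replaces
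symmetrization by Chernoff bounds and an induction on the accuracy. Closest in
form to our argument is the short proof of Portier \cite{portier}, who obtains
relative deviation bounds by applying Markov's inequality to the supremum of an
exponential. He controls that supremum with Jensen's inequality, a ghost sample,
random signs, and a sub-Gaussian estimate.

The product we use is the wealth of a gambler betting on a mean, as in
Waudby-Smith and Ramdas \cite{wsr}; Jang et al.\ \cite{jang} use such products
for PAC-Bayes bounds. Bounding the total mass of a maximum of distributions by
the number of distributions is familiar from universal coding \cite{shtarkov}.
Our contribution is the expansion that bounds the supremum of the product by the
growth function (Lemma \ref{lem:product}), for which we know no earlier source.

\section{Theoretical Results: Why Is One Sample Enough?}
\label{sec:theory}

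We work under the same hypothesis as \cite{lang}.

\begin{assumption}[Conditional independence]
\label{asmp:ci}
Given $Y$, the views $\psi_0(X)$ and $\psi_1(X)$ are independent.
\end{assumption}

\begin{theorem}[{\cite[Theorem 1]{lang}}, with explicit constants]
\label{thm:main}
Let Assumption \ref{asmp:ci} hold, let $d=\VC(\cF)<\infty$, and let
$p_y=\P[\hat Y=y]$ be positive for $y\in\{0,1\}$. Assume that the noise rates
$\alpha=\P[Y=0\mid\hat Y=1]$ and $\gamma=\P[Y=1\mid\hat Y=0]$ satisfy
$\alpha+\gamma<1$. Put
\[
\neff=n\min(p_0,p_1)
=n\,\P[\hat Y\ne\abst]\min_{y\in\{0,1\}}\P[\hat Y=y\mid\hat Y\ne\abst].
\]
Let $\hat f$ minimize $\herr$ over $\cF$, with $\hat f\in\cF$ arbitrary if
$N_0N_1=0$. Then for every $n\ge1$ and $\delta\in(0,1)$, with probability at
least $1-\delta$,
\[
\err(\hat f,Y)-\inf_{f\in\cF}\err(f,Y)
\le\frac{4}{1-\alpha-\gamma}\sqrt{\frac{d\log(n+1)+\log\frac4\delta}{\neff}}.
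\]
\end{theorem}
\begin{proof}
The complete proof is in Appendices \ref{apdx:main} and \ref{apdx:deviation}.
\end{proof}

Precision enters through $1-\alpha-\gamma$ and coverage through $\neff$. The
bound in \cite{lang} is stated with $\widetilde{\mathcal O}$. Its proof also
incurs a logarithm of $n$, and bounds the uniform deviation of $\herr$ with
leading constant $8\sqrt2$, where ours gives $2$. Appendix \ref{apdx:log}, which
is not needed for Theorem \ref{thm:main}, shows that the $n$ inside the logarithm
can be replaced by $\neff$ at the cost of a factor $\sqrt2$.

\paragraph{Where did the ghost sample go?}
The obstacle to a union bound over the patterns $h(Z_1),\ldots,h(Z_k)$ is that
the pattern does not determine the mean of $h$. Symmetrization estimates that
mean from a second sample. We instead write $1+\lambda(h(Z_i)-\E h(Z_i))$ as the
sum of two \emph{nonnegative} terms, $\lambda h(Z_i)$ and
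$\E[1-\lambda h(Z_i)]$. In each term of the expanded product, the point $Z_i$ is
either observed or integrated out, never both. Each term is therefore an average
of a function of the pattern on $k$ points, and we can count patterns inside the
average.

\section{Limitations and Conclusion}

The coverage/precision bound follows from one product expansion, with no
concentration inequality, random signs, or doubled sample, and with no separate
estimate for the event that a class is unusually small. Like the original, our
bound carries a logarithmic factor and relies on conditional independence. Also
like the original, it uses the Sauer--Shelah lemma, but only to restate a bound
in terms of $\cS_\cF$ as a bound in terms of $\VC(\cF)$.

\clearpage
\appendix
\section{Proofs from Section \ref{sec:theory}}

We first derive Theorem \ref{thm:main} from two lemmas, and then prove both.

\subsection{Proof of Theorem \ref{thm:main}}
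\label{apdx:main}

\begin{proof}
Set $\lambda=\sqrt{\log(4\cS_\cF(n)/\delta)/\neff}$. By \eqref{eqn:sauer}, it
suffices to bound the excess error by $4\lambda/(1-\alpha-\gamma)$. Errors lie in
$[0,1]$, so we may assume $\lambda<1$.

For $y\in\{0,1\}$, let $B_y$ be the event that $N_y=0$ or that
$|\hat Q_yf-Q_yf|\ge2\lambda$ for some $f\in\cF$. Given all the weak labels, the
$N_y$ points with $\hat Y_i=y$ are i.i.d.\ with law $Q_y$. Lemma
\ref{lem:product}(b) therefore gives
\begin{equation}
\label{eqn:conditional}
\P[B_y\mid\hat Y_1,\ldots,\hat Y_n]\le2\cS_\cF(N_y)(1-\lambda^2)^{N_y},
\end{equation}
which also holds trivially when $N_y=0$. Since
$N_y\sim\mathrm{Binomial}(n,p_y)$, the binomial theorem gives
\[
\P[B_y]\le2\cS_\cF(n)\,\E\bigl[(1-\lambda^2)^{N_y}\bigr]
=2\cS_\cF(n)(1-p_y\lambda^2)^n
\le2\cS_\cF(n)e^{-\neff\lambda^2}=\delta/2.
\]
Outside $B_0\cup B_1$, \eqref{eqn:errors} shows that
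$|\herr(f)-\err(f,\hat Y)|\le2\lambda$ for all $f\in\cF$. Hence, for all
$f\in\cF$,
\[
\err(\hat f,\hat Y)\le\herr(\hat f)+2\lambda\le\herr(f)+2\lambda
\le\err(f,\hat Y)+4\lambda.
\]
By Lemma \ref{lem:noise}, this says
$(1-\alpha-\gamma)\bigl(\err(\hat f,Y)-\err(f,Y)\bigr)\le4\lambda$. Now take the
supremum over $f$.
\end{proof}

\begin{lemma}[\cite{scott,menon}]
\label{lem:noise}
Under the hypotheses of Theorem \ref{thm:main}, every $f\in\cF$ satisfies
\[
\err(f,\hat Y)-\tfrac12=(1-\alpha-\gamma)\bigl(\err(f,Y)-\tfrac12\bigr).
\]
\end{lemma}
\begin{proof}
Both values of $Y$ have positive probability, because $\alpha,\gamma<1$. Since
$\hat Y$ is a function of $\psi_0(X)$, Assumption \ref{asmp:ci} shows that the
law of $Z$ given $(Y,\hat Y)$ is $P_Y$. Thus $Q_0=(1-\gamma)P_0+\gamma P_1$ and
$Q_1=\alpha P_0+(1-\alpha)P_1$, so $Q_0-Q_1=(1-\alpha-\gamma)(P_0-P_1)$.
Substitute this in \eqref{eqn:errors}.
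\end{proof}

\subsection{Uniform deviation bound: Notation and result}
\label{apdx:deviation}

Let $\cH$ be a nonempty class of $\{0,1\}$-valued functions. Let
$\bZ=(Z_1,\ldots,Z_k)$, $k\ge1$, be an i.i.d.\ sample from any law $Q$, and let
$\hat Q$ be its empirical distribution.

\begin{lemma}[Product bound]
\label{lem:product}
For $0<\lambda<1$, let
$W_h=\prod_{i=1}^k\bigl(1+\lambda(h(Z_i)-Qh)\bigr)$. Then
\begin{enumerate}
\item[(a)] $\E\sup_{h\in\cH}W_h\le\cS_\cH(k)$;
\item[(b)] $\P\bigl[\exists h\in\cH:|\hat Qh-Qh|\ge2\lambda\bigr]
\le2\cS_\cH(k)(1-\lambda^2)^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $I\subseteq\{1,\ldots,k\}$ and $v\in\{0,1\}^k$, put
\[
\pi_I(v)=\prod_{i\in I}\lambda v_i\prod_{i\notin I}(1-\lambda v_i),
\qquad\text{so that}\quad\pi_I(v)\ge0\quad\text{and}\quad\sum_I\pi_I(v)=1.
\]
Let $\E_I$ denote integration over the $Z_i$ with $i\notin I$, holding those with
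$i\in I$ fixed. The $i$th factor of $W_h$ equals
$\lambda h(Z_i)+Q(1-\lambda h)$. Multiplying out and using independence, we get,
for every $h\in\cH$ and every value of $\bZ$,
\[
W_h=\sum_I\prod_{i\in I}\lambda h(Z_i)\prod_{i\notin I}Q(1-\lambda h)
=\sum_I\E_I\bigl[\pi_I(h(\bZ))\bigr]
\le\sum_I\E_I\Bigl[\sum_{v\in\cH(\bZ)}\pi_I(v)\Bigr].
\]
The right side does not depend on $h$. Since $\E\,\E_I=\E$, its expectation is
\[
\E\sum_{v\in\cH(\bZ)}\sum_I\pi_I(v)=\E|\cH(\bZ)|\le\cS_\cH(k).
\]

(b) Suppose $\hat Qh-Qh\ge2\lambda$. The numbers $u_i=h(Z_i)-Qh$ lie in $[-1,1]$
and have average at least $2\lambda$. The positive numbers $1-\lambda u_i$ thus
have average at most $1-2\lambda^2\le(1-\lambda^2)^2$. By AM--GM,
\[
(1-\lambda^2)^k\le\prod_{i=1}^k(1-\lambda^2u_i^2)
=W_h\prod_{i=1}^k(1-\lambda u_i)\le W_h\,(1-\lambda^2)^{2k},
\]
so $W_h\ge(1-\lambda^2)^{-k}$. By (a) and Markov's inequality, such an $h$ exists
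with probability at most $\cS_\cH(k)(1-\lambda^2)^k$. For deviations in the other
direction, apply this to $\{1-h:h\in\cH\}$, which has the same growth function.
\end{proof}

\subsection{Dealing with the logarithm}
\label{apdx:log}

When coverage is very low, one may prefer a bound that involves $n$ only through
$\neff$. This takes only a different choice of $\lambda$ in Appendix
\ref{apdx:main}. Set
\[
a=\frac{d\log(\neff+1)+\log\frac4\delta}{\neff}\ge\frac1{\neff},
\qquad\lambda=\sqrt{2a},
\]
and assume as before that $\lambda<1$. Then $a<1$, so \eqref{eqn:sauer} gives
$\cS_\cF(k)\le a^{-d}\sum_{j\le d}\binom kj a^j\le a^{-d}(1+a)^k$. Since
$(1+a)(1-2a)\le1-a$, the right side of \eqref{eqn:conditional} is at most
$2a^{-d}(1-a)^{N_y}$. Averaging gives
$\P[B_y]\le2\neff^{\,d}\,e^{-a\neff}\le\delta/2$. The rest of the proof is
unchanged, and with probability at least $1-\delta$,
\[
\err(\hat f,Y)-\inf_{f\in\cF}\err(f,Y)
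\le\frac{4\sqrt2}{1-\alpha-\gamma}
\sqrt{\frac{d\log(\neff+1)+\log\frac4\delta}{\neff}}.
\]

\end{document}
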